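# Uniqueness up to Symmetry in Learning with Regularised Feedforward Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An overparameterised neural network fits its training data in a continuum of ways, and weight decay is the usual means of choosing among them. Whether this choice is unique has been understood for linear networks and for certain shallow ReLU networks. This work settles the question for multilayer perceptrons with tanh or logistic units, for any depth, widths, sample size and positive decay parameter. For the squared loss, arbitrary inputs and generic targets, any two critical points with the same loss differ only by permutations of hidden units and, for tanh, sign changes. In particular, all global minimisers compute the same function on the whole input space. We prove the same for the cross-entropy loss with arbitrary labels and generic inputs, constant networks excepted, and for minimum-norm interpolation. The proofs write the critical point condition as a fixed point equation for the pre-activations, and use Ax's theorem to decouple these from the data.

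**Index Terms.** Multilayer perceptrons (MLPs), weight decay, critical point analysis, uniqueness of minimisers, minimum-norm interpolation, functional transcendence.

## 1 Introduction

Training a Multi-Layer Perceptron (MLP) is usually formulated as the minimisation of an empirical loss plus a multiple of the squared norm of the weights. Without the second term, the global minimisers of an overparameterised network typically form a manifold of large dimension [1]. With it, some ambiguity always remains, since hidden units can be permuted and odd units can change sign [2]. These symmetries do not affect predictions. The basic question is whether any other ambiguity remains, i.e., whether the training problem determines a single predictor.

One line of work addresses this question for ReLU networks with one hidden layer. With scalar inputs and unpenalised biases, minimum-norm interpolants are in general not unique [3, 4]. Uniqueness holds when the biases are penalised and a free skip connection is added [5], and it holds almost always when several tasks are learned together [6]. Both results concern scalar inputs, and examples of non-uniqueness in neighbouring settings are constructed in [7]. For deep networks, the closest result is due to Kamber and Parhi [8]. They show that regularised deep matrix factorisation has a unique end-to-end minimiser for almost every target matrix. Their networks are linear, and we know of no corresponding theorem for deep nonlinear networks.

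A second line of work shows that the function computed by a sigmoidal network determines its weights up to symmetry, under non-degeneracy conditions [9, 10]. This cannot be used here, because two minimisers are not known in advance to compute the same function. The question whether regularisation makes the loss a Morse function [11] is local, and does not compare distant minimisers. Numerical studies of regularised landscapes identify symmetric copies of a critical point by comparing loss values [12], which presupposes that equal values do not arise in other ways.

General arguments for almost sure uniqueness require that the derivative of the objective with respect to the data distinguishes competing minimisers [13]. For the squared loss, such an argument shows that all global minimisers generically have the same outputs on the training set. This leaves most directions in the weight space of a large network undetermined. Section 5.2 shows that the gap is real for some analytic activation functions.

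In this work, we close the gap for the two classic sigmoidal activation functions. We prove that, generically, the loss value alone identifies a critical point up to symmetry. The results cover regression, classification and minimum-norm interpolation, and allow redundant or inactive units. The two external tools are Ax's theorem [14] and the o-minimality of the real exponential field [15]. The latter was brought to sigmoidal networks in [16].

## 2 Regularised learning with MLPs

Let $L\ge 2$ be the number of layers, $n_0,\dots,n_L\ge1$ the widths, and $T\ge1$ the number of samples. The inputs and the targets $y_i$ are the columns of $X\in\mathbb R^{n_0\times T}$ and $Y\in\mathbb R^{n_L\times T}$. We write $\mathbf 1$ for a vector of ones, $e_i$ for a standard basis vector, and $\circ$ for the entrywise product. Scalar functions act entrywise, and all norms are Euclidean.

The parameter $\mathbf W$ consists of matrices $W_l\in\mathbb R^{n_{l-1}\times n_l}$ and biases $b_l\in\mathbb R^{n_l}$. The *pre-activations* $Z_l$ and the layer outputs $\Phi_l$ are
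$$
\Phi_0:=X,\qquad Z_l:=W_l^\top\Phi_{l-1}+b_l\mathbf 1^\top\ \ (1\le l\le L),\qquad \Phi_l:=\sigma(Z_l)\ \ (1\le l<L).
$$
The output on the training set is $Z_L$. The same recursion defines the network mapping $F(\mathbf W,\cdot)\colon\mathbb R^{n_0}\to\mathbb R^{n_L}$.

**Assumption 1.** The activation function $\sigma$ is either $\tanh z$ or the logistic function $e^z/(1+e^z)$.

This assumption is in force everywhere except in Section 5.2. In both cases, $\sigma$ and $\sigma'$ are rational functions of $e^z$. Moreover, $\sigma$ is bounded, $\sigma'>0$, $\sigma'(z)\to0$ as $|z|\to\infty$, and $\sigma''(0)=0$.

For $\lambda>0$, the *regularised total loss* is
$$
\mathcal J(\mathbf W):=\sum_{i=1}^T E(Z_Le_i,y_i)+\frac\lambda2\|\mathbf W\|^2,\qquad \|\mathbf W\|^2:=\sum_{l=1}^L\big(\|W_l\|^2+\|b_l\|^2\big).
$$
We consider two error functions:

* the *squared loss* $E(z,y)=\frac12\|z-y\|^2$;
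* the *cross-entropy loss* $E(z,y)=\log\sum_c e^{z_c}-y^\top z$, where $n_L\ge2$ and $y$ is a probability vector, e.g. a one-hot label.

Both are non-negative and convex in $z$. Hence $\mathcal J$ attains its minimum.

Let $\Pi_l$ be the group of $n_l\times n_l$ signed permutation matrices if $\sigma=\tanh$, and the group of permutation matrices if $\sigma$ is logistic.

**Definition 1 (Equivalent weights).** Two parameters $\mathbf W$ and $\widetilde{\mathbf W}$ are *equivalent* if there are $P_l\in\Pi_l$ for $1\le l<L$ such that, with $P_0=I$ and $P_L=I$,
$$
\widetilde W_l=P_{l-1}W_lP_l^\top,\qquad \tilde b_l=P_lb_l\qquad(1\le l\le L).
$$

These transformations preserve the norm and the network mapping. They therefore preserve $\mathcal J$ and its set of critical points.

**Definition 2 (Generic data).** A statement holds for *generic* $t\in\mathbb R^N$ if it holds outside a finite union of analytic submanifolds of dimension less than $N$.

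Such a statement holds with probability one whenever $t$ has a density.

## 3 Critical point analysis of regularised MLP training

We first eliminate the weights from the critical point condition. A related reformulation of the loss through hidden representations and their Gram matrices appears in [17].

Let $-\lambda\Omega_l\in\mathbb R^{n_l\times T}$ be the derivative of $\sum_iE(Z_Le_i,y_i)$ with respect to $Z_l$. The layer-wise form of backpropagation, see e.g. [18, Section 3], gives
$$
\nabla_{W_l}\mathcal J=\lambda\big(W_l-\Phi_{l-1}\Omega_l^\top\big),\qquad
\nabla_{b_l}\mathcal J=\lambda\big(b_l-\Omega_l\mathbf 1\big),
$$
and $\Omega_l=\sigma'(Z_l)\circ(W_{l+1}\Omega_{l+1})$ for $l<L$. At a critical point we thus have
$$
W_l=\Phi_{l-1}\Omega_l^\top,\qquad b_l=\Omega_l\mathbf 1,\qquad Z_l=\Omega_lK_{l-1}, \tag{1}
$$
where $K_l:=\Phi_l^\top\Phi_l+\mathbf 1\mathbf 1^\top$. For the squared loss, $\lambda\Omega_L=Y-Z_L=Y-\Omega_LK_{L-1}$, which can be solved for $\Omega_L$.

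This leads to the following definitions, in which arbitrary matrices $U_l\in\mathbb R^{n_l\times T}$ take the place of the pre-activations:
$$
\begin{aligned}
K_0&:=X^\top X+\mathbf 1\mathbf 1^\top,\qquad K_l:=\sigma(U_l)^\top\sigma(U_l)+\mathbf 1\mathbf 1^\top\quad(1\le l<L),\\
\Omega_L&:=\begin{cases}Y(K_{L-1}+\lambda I)^{-1}&\text{for the squared loss},\\ \lambda^{-1}\big(Y-\operatorname{softmax}(U_L)\big)&\text{for the cross-entropy loss},\end{cases}\\
G_l&:=\Omega_l^\top\Omega_l,\qquad \Omega_l:=\sigma'(U_l)\circ\big(\sigma(U_l)G_{l+1}\big)\quad(1\le l<L),\\
R_l&:=\Omega_lK_{l-1}.
\end{aligned}\tag{2}
$$
The softmax acts on columns. From now on, $K_l$, $\Omega_l$, $G_l$ and $R_l$ denote these functions of $U_1,\dots,U_L$ and the data.

**Proposition 1 (Fixed point form).** *Let $\mathbf W$ be a critical point of $\mathcal J$, and evaluate Eq. (2) at $U_l=Z_l$.*

1. *Eq. (1) holds. In particular, $Z_l=R_l$ for all $l$.*
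2. *We have $\nabla_X\mathcal J=-\lambda XG_1$. For the squared loss, $\nabla_Y\mathcal J=Y-Z_L=\lambda\Omega_L$.*
3. *If a critical point $\widetilde{\mathbf W}$ satisfies $\widetilde Z_l=P_lZ_l$ with $P_l\in\Pi_l$ for all $l<L$, then it is equivalent to $\mathbf W$.*

We now compare two critical points as the data vary. Let $t\in\mathbb R^N$ stand either for $X$, with $Y$ fixed, or for $Y$, with $X$ fixed. A *pair of branches* is a pair of analytic maps $t\mapsto\mathbf W(t)$ and $t\mapsto\widetilde{\mathbf W}(t)$ on an open ball $B\subset\mathbb R^N$, whose values are critical points for the data $t$.

Collect all pre-activations of both networks in one vector $z(t):=(Z_l(t),\widetilde Z_l(t))_{l=1}^L$. We write $u=(U_l,\widetilde U_l)_{l=1}^L$ for an arbitrary vector of this shape. A tilde on a quantity in Eq. (2) means that it is computed from the matrices $\widetilde U_l$. With $\mathbf R:=(R_l,\widetilde R_l)_{l=1}^L$, Proposition 1 reads
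$$
z(t)=\mathbf R(z(t),t). \tag{3}
$$

Call a function *admissible* if it has the form $Q(t,e^u)/Q_0(e^u)$, where $Q$ and $Q_0$ are real polynomials and $Q_0(e^u)\ne0$ for all real $u$. Admissible functions form a ring. All entries of the matrices in Eq. (2) are admissible. For the inverse of $K_{L-1}+\lambda I$, note that this matrix is positive definite and does not depend on $t$.

**Proposition 2 (Decoupling).** *Given a pair of branches, let $A$ be the affine hull of $z(B)$.*

1. *If $f$ is admissible and $f(z(t),t)=0$ on $B$, then $f(u,t)=0$ for all $u\in A$ and all $t\in\mathbb R^N$.*
2. *We have $\mathbf R(u,t)\in A$ for all $u\in A$ and all $t\in\mathbb R^N$.*

**Remark 1.** Along a branch, the pre-activations are a function of the data. Proposition 2 allows us to vary the two independently. We may evaluate an identity at convenient points, such as zero data or rescaled pre-activations, even if these points do not come from any network.

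## 4 Uniqueness analysis of regularised MLP training

If inequivalent critical points have equal loss on a set of data of positive measure, then they do so along a pair of branches (Appendix A). The derivatives in Proposition 1(2) then agree, and Proposition 2 extends this equality to all of $A$. What remains is to recover the individual hidden units from it.

When the targets vary, the units can be matched layer by layer, starting at the output.

**Theorem 1 (Regression).** *Let $E$ be the squared loss. Fix any architecture, any $\lambda>0$ and any inputs $X$. For generic $Y$, the following statements about two critical points of $\mathcal J$ are equivalent:*

1. *they have the same value of $\mathcal J$;*
2. *they have the same outputs on the training set;*
3. *they are equivalent in the sense of Definition 1.*

*In particular, the global minimiser of $\mathcal J$ is unique up to equivalence.*

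**Remark 2.** The $Tn_L$ training outputs thus identify a critical point, however many weights the network has. Moreover, Fact 2 in Appendix A shows that a global minimiser can be chosen analytically in $Y$ near a generic $Y$. Hence the optimal prediction at any test input is a well-defined and locally analytic function of generic targets.

In classification the labels are discrete, so genericity has to come from the inputs. The argument then runs from the input layer towards the output.

**Theorem 2 (Classification).** *Let $E$ be the cross-entropy loss. Fix any architecture, any $\lambda>0$ and any labels $Y$. For generic $X$, two critical points with the same value of $\mathcal J$ are equivalent, provided that at least one of them has $W_1\neq0$. In particular, either the global minimiser is unique up to equivalence, or every global minimiser computes a constant mapping.*

**Remark 3.** The loss of a network with $W_1=0$ does not depend on $X$. No perturbation of the inputs could break a tie between two such networks.

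Finally, we consider exact fitting with the smallest possible weights,
$$
\text{minimise }\|\mathbf W\|^2\quad\text{subject to}\quad Z_L=Y. \tag{4}
$$
Its feasible set is closed, so a solution exists whenever the set is non-empty.

**Theorem 3 (Minimum-norm interpolation).** *Fix any architecture and any inputs $X$. For generic $Y$, any two local minimisers of problem (4) with the same norm are equivalent. In particular, if the problem is feasible, then its solution is unique up to equivalence.*

**Remark 4.** Let $\mathbf W^*$ be this solution. For the squared loss, a global minimiser of $\mathcal J$ has loss at most $\frac\lambda2\|\mathbf W^*\|^2$. As $\lambda\to0$, these minimisers therefore stay bounded, and each of their limit points solves problem (4). By Theorem 3, their network mappings converge to the single mapping $F(\mathbf W^*,\cdot)$.

## 5 Case studies

Two examples show that Theorem 1 needs both the genericity of the targets and a restriction on the activation function.

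### 5.1 The XOR problem

Take the four inputs $x\in\{-1,1\}^2$ with targets $x_1x_2$, the squared loss, and a single hidden unit. Replacing $W_1$ by $-W_1$ preserves $\mathcal J$ and turns $F(\mathbf W,x)$ into $F(\mathbf W,-x)$. If all global minimisers were equivalent, their common mapping would be even. It is also monotone on every line, so it would be constant.

A constant mapping has error at least $2$. A steep unit that isolates the input $(1,1)$ achieves an error arbitrarily close to $4/3$. Hence $\min\mathcal J<2$ for small $\lambda$, and there are inequivalent global minimisers. By Theorem 1, a generic perturbation of the four targets removes this tie.

### 5.2 An analytic activation function without uniqueness

Let $\sigma(z)=\sqrt{1+z^2}$. Take the squared loss, one sample $(x,y)$ with scalar $y$, and one hidden layer of $n\ge2$ units. Put $\kappa:=(1+\|x\|^2)^{1/2}$.

Let $z_k$ be the hidden pre-activations, $a_k$ the output weights, $b$ the output bias, and $v:=\sum_ka_k\sigma(z_k)$. The incoming weights and bias of unit $k$ have squared norm at least $z_k^2/\kappa^2$, and this value is attainable. Also,
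$$
a_k^2+z_k^2/\kappa^2\ge 2|a_k|\sigma(z_k)/\kappa-1/\kappa^2,
$$
with equality when $a_k=\sigma(z_k)/\kappa$. Therefore
$$
\mathcal J\ge\frac12(v+b-y)^2+\frac\lambda2b^2+\frac{\lambda|v|}{\kappa}-\frac{\lambda n}{2\kappa^2}.
$$
Suppose that $\kappa y>1+\lambda+n$. The right-hand side is then minimised at $v=y-(1+\lambda)/\kappa$ and $b=1/\kappa$. This minimum is attained by $\mathcal J$ for every point of the sphere
$$
\textstyle\sum_kz_k^2=\kappa y-1-\lambda-n.
$$
Thus there is a continuum of inequivalent global minimisers for an open set of data.

## 6 Conclusion

For tanh and logistic MLPs, weight decay generically leaves no ambiguity beyond the symmetries of the hidden units, with a possible exception for constant classifiers. This holds at every critical level of the loss, and also for minimum-norm interpolation. The results do not assert that a training algorithm reaches the global minimiser. Our proofs use the penalty on the biases and the rationality of $\sigma$ in $e^z$. Unpenalised biases, shared weights, and activation functions such as SoftPlus and GELU are not covered.

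## Appendix A. Transcendence, definability and power sums

**Fact 1** (Ax [14, Theorem 3]). *Let $\xi_1,\dots,\xi_p$ be real analytic functions on an open ball in $\mathbb R^N$, such that no non-trivial rational linear combination of them is constant. Then the field $\mathbb R(\xi_1,\dots,\xi_p,e^{\xi_1},\dots,e^{\xi_p})$ has transcendence degree over $\mathbb R$ at least $p$ plus the generic rank of the Jacobian matrix of $\xi$.*

This is Ax's theorem for the fraction field of the analytic functions on the ball, equipped with the partial derivatives.

A set is *definable* if it is described by a first-order formula over the real numbers with addition, multiplication, order, exponentiation and real constants. This structure is o-minimal [15]. Definable choice [19, Chapter 6] and analytic cell decomposition [20] give the following statement.

**Fact 2.** *Let $\mathcal D\subset\mathbb R^N\times\mathbb R^k$ be definable. Its projection to $\mathbb R^N$ is a finite union of connected analytic submanifolds, on each of which there is an analytic map whose graph lies in $\mathcal D$.*

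Consequently, either a generic $t$ lies outside the projection, or such an analytic map exists on an open ball. Criticality, equality of losses, equality of outputs and equivalence are all definable conditions.

We repeatedly use that a product of non-zero analytic functions on an affine space is non-zero, and that such a function is non-zero on a dense open set. Individual units are recovered with the next lemma.

**Lemma 1.** *Let $\rho\colon\mathbb R\to\mathbb R$ be analytic, and let $a,\tilde a\in\mathbb R^n$ satisfy $\sum_k\rho(sa_k)=\sum_k\rho(s\tilde a_k)$ for all $s\in\mathbb R$. If the even part of $\rho$ is not a polynomial, then $\tilde a$ is a signed permutation of $a$. If the odd part is not a polynomial either, then $\tilde a$ is a permutation of $a$.*

*Proof.* For $x>0$, put $\nu_\pm(x):=\#\{k:a_k=\pm x\}-\#\{k:\tilde a_k=\pm x\}$. Whenever $j\ge1$ and $\rho^{(j)}(0)\ne0$, comparing Taylor coefficients gives
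$$
\sum_{x>0}\big(\nu_+(x)+(-1)^j\nu_-(x)\big)x^j=0.
$$
If a finite sum $\sum_{x>0} c_xx^j$ vanishes for infinitely many $j$, then all $c_x$ vanish, since otherwise the largest $x$ with $c_x\ne0$ dominates. The first hypothesis thus gives $\nu_++\nu_-=0$, and the second gives $\nu_+-\nu_-=0$. The numbers of zero entries agree because the two vectors have the same length. ∎

## Appendix B. Proof of Proposition 1

(1) Substituting $W_{l+1}=\sigma(Z_l)\Omega_{l+1}^\top$ into the backpropagation recursion gives the recursion in Eq. (2). The two definitions of $\Omega_L$ also agree at a critical point. Hence so do the two definitions of every $\Omega_l$, and Eq. (1) applies.

(2) The chain rule and Eq. (1) give $\nabla_X\mathcal J=-\lambda W_1\Omega_1=-\lambda XG_1$. The formula for $\nabla_Y\mathcal J$ is immediate.

(3) After replacing $\mathbf W$ by an equivalent parameter, we may assume that $\widetilde Z_l=Z_l$ for all $l<L$. For such $l$, the matrix $\Delta:=\Omega_l-\widetilde\Omega_l$ satisfies $\Delta K_{l-1}=0$. By Eq. (1),
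$$
\|W_l-\widetilde W_l\|^2+\|b_l-\tilde b_l\|^2=\operatorname{tr}(\Delta K_{l-1}\Delta^\top)=0.
$$
With the hidden layers fixed, $\mathcal J$ is strictly convex in $(W_L,b_L)$. So the output layers agree as well. ∎

## Appendix C. Proof of Proposition 2

Choose a maximal set of coordinates of $z(t)$ that is linearly independent over $\mathbb Q$ modulo constants. Dividing its members by a common positive integer, we obtain functions $\xi=(\xi_1,\dots,\xi_p)$, possibly with $p=0$, such that
$$
z(t)=c+M\xi(t)
$$
for a real vector $c$ and an integer matrix $M$. Put $\eta_j:=e^{\xi_j}$. Every coordinate of $e^{z(t)}$ is a constant multiple of a Laurent monomial in $\eta$. By Eq. (3), every coordinate of $z(t)$, and hence every $\xi_j$, lies in the field $\mathbb R(t,\eta)$.

Choose $\kappa\ne0$ such that $\xi_1,\dots,\xi_p,\kappa t_1,\dots,\kappa t_N$ are linearly independent over $\mathbb Q$ modulo constants. This is possible because each of the countably many non-trivial rational relations holds for at most one $\kappa$. The Jacobian matrix of these $p+N$ functions has rank $N$. By Fact 1, the field
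$$
\mathbb R(\xi,\kappa t,\eta,e^{\kappa t})=\mathbb R(t,\eta,e^{\kappa t})
$$
has transcendence degree at least $p+2N$. The right-hand side has exactly $p+2N$ listed generators, so these are algebraically independent. In particular, $t_1,\dots,t_N,\eta_1,\dots,\eta_p$ are algebraically independent.

Now let $f=Q/Q_0$ be admissible with $f(z(t),t)=0$. Then $Q(t,e^{c+M\xi})$, written as a polynomial in $t$ and a Laurent polynomial in $\eta$, has only zero coefficients. Hence $Q(t,e^{c+Mv})=0$ for all $t\in\mathbb R^N$ and $v\in\mathbb R^p$. Since $A\subseteq c+M\mathbb R^p$, this proves (1).

For (2), let $\ell$ be an affine function that vanishes on $A$. The function $\ell(\mathbf R(u,t))$ is admissible, and it vanishes at $(z(t),t)$ by Eq. (3). By (1), it vanishes on $A\times\mathbb R^N$. The claim follows because $A$ is the common zero set of all such $\ell$. ∎

## Appendix D. Proof of Theorem 1

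Statement (3) always implies (1) and (2). Suppose that one of the converse implications does not hold for generic $Y$. By Fact 2, there is a pair of branches with $t=Y$ that is inequivalent at every point of $B$, and that has equal losses throughout $B$ or equal outputs throughout $B$.

At a critical point, the total derivative of the loss along a branch equals its partial derivative with respect to the data. In either case, Proposition 1(2) therefore gives $\Omega_L=\widetilde\Omega_L$ along the branches. We show that $\widetilde Z_l=P_lZ_l$ with $P_l\in\Pi_l$ for all $l<L$. This contradicts Proposition 1(3).

**Step 1: Free output errors.** Since $\mathbf R(u,0)=0$, Proposition 2(2) shows that $A$ is a linear space. By Proposition 2(1),
$$
Y(K_{L-1}+\lambda I)^{-1}=Y(\widetilde K_{L-1}+\lambda I)^{-1}
$$
for all $Y$ and all $u\in A$. Hence $K_{L-1}=\widetilde K_{L-1}$ on $A$.

For $u\in A$ and $r\in\mathbb R^T$, choose $Y=e_1r^\top(K_{L-1}(u)+\lambda I)$. Then $G_L=\widetilde G_L=rr^\top$. With this choice, we regard all quantities in Eq. (2) as analytic functions of $(u,r)\in A\times\mathbb R^T$. Proposition 2(2) becomes
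$$
\mathbf R(u,r)\in A. \tag{5}
$$
Viewing rows as column vectors, the $k$-th row of $R_l$, for $l<L$, is obtained from the $k$-th row of $U_l$ by applying
$$
\psi_l(w;u,r):=K_{l-1}(u)\big(\sigma'(w)\circ (G_{l+1}(u,r)\sigma(w))\big),\qquad w\in\mathbb R^T.
$$
For tanh, this map is odd in $w$.

**Step 2: One entry determines a row.** Call a hidden layer $l$ *active* if $\sigma(U_l)$ does not vanish identically on $A$. Logistic layers are always active.

*Claim 1. Suppose that all hidden layers above the hidden layer $l$ are active. Let $p,q\colon A\to\mathbb R^T$ be linear maps. If, for one index $i$, the $i$-th entries of $\psi_l(p(u);u,r)$ and $\psi_l(q(u);u,r)$ agree for all $(u,r)$, then $p=q$.*

Put $\beta:=\sigma'(0)$. We first show that, for $l<l'\le L$ and fixed $(u,r)$,
$$
G_{l'}(su,r)=s^{d_{l'}}\big(c_{l'}(u,r)\,rr^\top+O(s)\big)\qquad(s\to0), \tag{6}
$$
where $d_{l'}\ge0$ is an integer and $c_{l'}$ is a non-zero polynomial on $A\times\mathbb R^T$.

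This holds for $l'=L$ with $d_L=0$ and $c_L=1$. For a hidden layer, write $\sigma(sU_{l'})=s^\epsilon(V+O(s))$. Here $(\epsilon,V)=(1,U_{l'})$ for tanh, and $(\epsilon,V)=(0,\frac12\mathbf 1\mathbf 1^\top)$ for the logistic function. The recursion in Eq. (2) gives Eq. (6) with
$$
d_{l'}=2(\epsilon+d_{l'+1}),\qquad c_{l'}=\beta^2c_{l'+1}^2\|Vr\|^2 .
$$
This polynomial is non-zero because layer $l'$ is active.

Next, $K_{l-1}(su)=K^*+O(s)$, where $K^*:=K_{l-1}(0)$ has positive diagonal entries. Also, $\sigma'(sw)=\beta\mathbf 1+O(s^2)$. Apply the hypothesis of the claim at $(su,r)$, and take the coefficient of $s^{d_{l+1}+1}$ in the difference of the two entries. This gives
$$
\beta^2\,c_{l+1}(u,r)\,(K^*r)_i\;r^\top\big(p(u)-q(u)\big)=0.
$$
Both $c_{l+1}$ and $(K^*r)_i$ are non-zero polynomials. Hence $p=q$, which proves the claim.

**Step 3: Errors at one sample.** Let $h:=\sigma\sigma'$. For $r=e_j$, a downward induction in Eq. (2) gives $G_l=\alpha_{l,j}e_je_j^\top$, where $\alpha_{L,j}=1$ and, for $l<L$,
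$$
\alpha_{l,j}=\alpha_{l+1,j}^2\|h(U_le_j)\|^2,\qquad R_le_i=\alpha_{l+1,j}\,(K_{l-1})_{ji}\,h(U_le_j). \tag{7}
$$

*Claim 2. If layers $l,\dots,L-1$ are active, then no $\alpha_{l,j}$ vanishes identically on $A$.*

By downward induction, it suffices to show that $h(U_le_j)\not\equiv0$. This is clear for the logistic function. For tanh, suppose that $U_le_j=0$ on $A$. Eq. (5) then gives $R_le_j=0$. Apply Claim 1 with $p$ a row of $U_l$ and $q=0$. Every row of $U_l$ then vanishes on $A$, although layer $l$ is active. This proves the claim.

**Step 4: Matching the layers.** We proceed downwards from $l=L-1$ with the following hypothesis:

> Every hidden layer $l'>l$ is active and satisfies $\widetilde U_{l'}=P_{l'}U_{l'}$ on $A$ for some $P_{l'}\in\Pi_{l'}$. Moreover, $K_l=\widetilde K_l$ on $A$.

Step 1 gives the case $l=L-1$. By Eq. (2), the hypothesis implies $G_{l+1}=\widetilde G_{l+1}$ on $A\times\mathbb R^T$.

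Suppose first that layer $l$ is not active. Then $\sigma=\tanh$ and $U_l=0$ on $A$. The diagonal of $K_l=\widetilde K_l$ gives $\widetilde U_l=0$ as well. Along both branches, Eqs. (1) and (2) now show that the pre-activations of all layers $l'\le l$ vanish. We may take $P_{l'}=I$ for these layers, and the proof is finished.

Now let layer $l$ be active. For $u\in A$, the $i$-th diagonal entry of $K_l(su)=\widetilde K_l(su)$ gives the hypothesis of Lemma 1 with $\rho=\sigma^2$, $a=U_le_i$ and $\tilde a=\widetilde U_le_i$. The even part of $\sigma^2$ is bounded and non-constant, so it is not a polynomial. For the logistic function, the same holds for the odd part $\sigma-\frac12$.

Thus $A$ is the union of the finitely many subspaces $\{u\in A:\widetilde U_le_i=PU_le_i\}$ with $P\in\Pi_l$. It therefore equals one of them, say the one for $P^{(i)}$. Together with Eq. (5), this gives
$$
\widetilde U_le_i=P^{(i)}U_le_i,\qquad \widetilde R_le_i=P^{(i)}R_le_i\qquad(1\le i\le T) \tag{8}
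$$
for all $(u,r)$.

The first identity implies $\|h(\widetilde U_le_j)\|=\|h(U_le_j)\|$ for all $j$. Set $r=e_j$ in the second and take squared norms. By Eq. (7),
$$
\alpha_{l,j}\big((K_{l-1})_{ji}^2-(\widetilde K_{l-1})_{ji}^2\big)=0\quad\text{on }A.
$$
The first factor is non-zero by Claim 2. If $l\ge2$, then $(K_{l-1})_{ji}+(\widetilde K_{l-1})_{ji}$ is positive at $u=0$, so it is also a non-zero analytic function. Hence $K_{l-1}=\widetilde K_{l-1}$ on $A$. For $l=1$, this equality holds by definition.

Both networks therefore have the same map $\psi_l$. Put $P_l:=P^{(1)}$, and let $p$ and $q$ be the $k$-th rows of $\widetilde U_l$ and $P_lU_l$. Their images under $\psi_l$ are the $k$-th rows of $\widetilde R_l$ and $P_lR_l$, whose first entries agree by Eq. (8). Claim 1 gives $p=q$. Thus $\widetilde U_l=P_lU_l$ on $A$, which completes the induction. Since $z(B)\subseteq A$, the theorem follows. ∎

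## Appendix E. Proof of Theorem 2

Suppose that the theorem fails. By Fact 2, there is a pair of branches with $t=X$ that is inequivalent, has equal losses, and has $W_1\ne0$ at every point of $B$.

For the cross-entropy loss, $\Omega_l$ depends only on $U_l,\dots,U_L$, and $X$ enters Eq. (2) only through $K_0$. Since $W_1=X\Omega_1^\top$, the function $\Omega_1$ does not vanish identically on $A$. Neither does any other $\Omega_l$, because $\Omega_{l+1}=0$ implies $\Omega_l=0$.

Let $S:=A-A$ be the direction space of $A$. Let $\iota_l(V,\widetilde V)$ be the vector with $(V,\widetilde V)$ in layer $l$ and zeros in all other layers. Put $\gamma:=\sigma(0)$ and $\beta:=\sigma'(0)$.

**Step 1: Separating the layers.** We prove the following statements for $l=1,\dots,L$.

* $(a_l)$ We have $G_l=\widetilde G_l$ on $A$.
* $(b_l)$ We have $\iota_l(\Omega_l(u)M,\widetilde\Omega_l(u)M)\in S$ for all $u\in A$ and all symmetric $M\in\mathbb R^{T\times T}$.
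* $(c_l)$ We have $\iota_l(U_l,\widetilde U_l)\in S$ for all $u\in A$, and hence for all $u\in S$.

By linearity, it suffices to check $(b_l)$ for $M=mm^\top$ with $m\in\mathbb R^T$, and $(c_l)$ for $u\in z(B)$.

*The first layer.* Differentiating the equality of the losses gives $X(G_1-\widetilde G_1)=0$ along the branches. By Proposition 2(1), this holds for all $X$ and all $u\in A$, which proves $(a_1)$. Next, Proposition 2(2) gives
$$
\mathbf R(u,e_1m^\top)-\mathbf R(u,0)=\iota_1(\Omega_1mm^\top,\widetilde\Omega_1mm^\top)\in S,
$$
which proves $(b_1)$. Taking $M=K_0$ and using Eq. (3) gives $(c_1)$.

*A family of lines in $A$.* Suppose that the three statements hold up to layer $l$. For $u\in A$ and $m\in\mathbb R^T$, put
$$
a:=\Omega_l(u)m,\qquad\tilde a:=\widetilde\Omega_l(u)m.
$$
By $(a_l)$, we have $\|a\|=\|\tilde a\|$. The pairs $(u,m)$ with $a\ne0$ are dense in $A\times\mathbb R^T$. Let $u(s)$ be obtained from $u$ by replacing layer $l$ with $(s\,am^\top,s\,\tilde am^\top)$. By $(b_l)$ and $(c_l)$, we have $u(s)\in A$ for all $s\in\mathbb R$.

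*Proof of $(a_{l+1})$.* Let $l<L$. The matrices $G:=G_{l+1}(u)$ and $\widetilde G:=\widetilde G_{l+1}(u)$ do not change when $u$ is replaced by $u(s)$. Define
$$
v(s):=\sigma'(sm)\circ\big(G\sigma(sm)\big),
$$
and define $\tilde v$ in the same way from $\widetilde G$. Statement $(a_l)$ at $u(s)$ reads
$$
\sum_{k=1}^{n_l} v(sa_k)v(sa_k)^\top=\sum_{k=1}^{n_l}\tilde v(s\tilde a_k)\tilde v(s\tilde a_k)^\top. \tag{9}
$$
Since $\sigma''(0)=0$, we have $v(s)=v_0+sv_1+s^2Dv_0+O(s^3)$, where
$$
v_0=\beta\gamma G\mathbf 1,\qquad v_1=\beta^2Gm,\qquad D=\frac{\sigma'''(0)}{2\beta}\operatorname{diag}(m\circ m).
$$
The constant terms in Eq. (9) give $v_0v_0^\top=\tilde v_0\tilde v_0^\top$. The coefficient of $s^2$ on the left-hand side is
$$
\|a\|^2\big(v_1v_1^\top+Dv_0v_0^\top+v_0v_0^\top D\big).
$$
For $a\ne0$, comparison with the right-hand side gives $v_1v_1^\top=\tilde v_1\tilde v_1^\top$, and so $(m^\top Gm)^2=(m^\top\widetilde Gm)^2$. Both matrices are positive semi-definite, so $m^\top Gm=m^\top\widetilde Gm$. By density, this holds for all $(u,m)$, which proves $(a_{l+1})$.

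*Proof of $(b_{l+1})$ and $(c_{l+1})$.* The vector $\mathbf R(u(s),X)-\mathbf R(u,X)$ lies in $S$ and vanishes in all layers above $l+1$. By $(c_1),\dots,(c_l)$, we can delete its first $l$ layers without leaving $S$. Thus
$$
\iota_{l+1}\big(\Omega_{l+1}(u)K_l(u(s)),\ \widetilde\Omega_{l+1}(u)\widetilde K_l(u(s))\big)-\iota_{l+1}\big(R_{l+1}(u),\widetilde R_{l+1}(u)\big)\in S, \tag{10}
$$
where
$$
K_l(u(s))=\mathbf 1\mathbf 1^\top+\sum_k\sigma(sa_km)\sigma(sa_km)^\top.
$$
In both $K_l(u(s))$ and $\widetilde K_l(u(s))$, the coefficient of $s^2$ is $\beta^2\|a\|^2mm^\top$. All Taylor coefficients of a curve in $S$ lie in $S$. This proves $(b_{l+1})$ for $M=mm^\top$ when $a\neq0$, and then for all $(u,m)$ by density.

At $s=0$, the matrices $K_l(u(0))$ and $\widetilde K_l(u(0))$ coincide. The first term in Eq. (10) then lies in $S$ by $(b_{l+1})$, and hence so does the second. For $u\in z(B)$, this is $(c_{l+1})$ by Eq. (3). The induction is complete.

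**Step 2: Non-vanishing biases.** For the logistic function, we also need that $\Omega_l\mathbf 1\not\equiv0$ on $A$ for every $l$.

For $l=L$, choose $u$ and $m=e_i$ with $a=\Omega_L(u)e_i\ne0$. The entries of $a$ sum to zero, so they are not all equal. Along the line $u(s)$ for layer $L$, the vector $\lambda\Omega_L\mathbf 1$ equals a constant minus $\operatorname{softmax}(sa)$. It is therefore not constant.

For $l<L$, setting layer $l$ of $u$ to zero gives a point of $A$ at which
$$
\Omega_l\mathbf 1=\beta\gamma\,\|\Omega_{l+1}(u)\mathbf 1\|^2\,\mathbf 1.
$$
Since $\gamma=\frac12$, the claim follows by downward induction. Equivalently, $G_l\mathbf 1\not\equiv0$ on $A$.

**Step 3: Matching the units.** Fix $l<L$, and use the notation of Step 1. We know that $v=\tilde v$. With $\rho(s):=\|v(s)\|^2$, the trace of Eq. (9) gives
$$
\sum_k\rho(sa_k)=\sum_k\rho(s\tilde a_k).
$$
Restrict $(u,m)$ so that $m$ has no zero entry and $Gm\ne0$. For the logistic function, require also that $\mathbf 1^\top G^2m\ne0$. Since $G\not\equiv0$, and by Step 2, these conditions define a dense open subset of $A\times\mathbb R^T$.

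On this subset, $\rho$ is non-negative, is not identically zero, and tends to zero at $\pm\infty$. Its even part is therefore not a polynomial. For the logistic function, $\rho'(0)=2\beta^3\gamma\,\mathbf 1^\top G^2m\ne0$. The odd part is then non-zero and tends to zero at infinity, so it is not a polynomial either. By Lemma 1, the analytic function
$$
\prod_{P\in\Pi_l}\big\|\widetilde\Omega_l(u)m-P\Omega_l(u)m\big\|^2
$$
vanishes on a dense set. One of its factors thus vanishes identically, i.e., $\widetilde\Omega_l=P_l\Omega_l$ on $A$ for some $P_l\in\Pi_l$.

Along the branches, Eq. (1) now gives $\widetilde Z_1=P_1Z_1$, and hence $\widetilde K_1=K_1$. Repeating this argument yields $\widetilde Z_l=P_lZ_l$ for all $l<L$. By Proposition 1(3), the branches are equivalent, which is a contradiction. ∎

## Appendix F. Proof of Theorem 3

Write $f(\mathbf W):=Z_L$, and let a star denote the adjoint of a linear map. The set of critical values of $f$ is definable, and it has measure zero by Sard's theorem. By Fact 2, a generic $Y$ lies outside it. For such $Y$, every local minimiser of problem (4) has a Lagrange multiplier $\Gamma\in\mathbb R^{n_L\times T}$ with
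$$
f(\mathbf W)=Y,\qquad\mathbf W=\mathrm Df(\mathbf W)^*\Gamma. \tag{11}
$$

Suppose that the theorem fails. By Fact 2, there are analytic solutions $(\mathbf W(Y),\Gamma(Y))$ and $(\widetilde{\mathbf W}(Y),\widetilde\Gamma(Y))$ of Eq. (11) on an open ball, whose weights are everywhere inequivalent and have equal norms. Differentiating the first equation gives $\mathrm Df\,\mathrm D\mathbf W=I$. The second equation then gives
$$
\nabla_Y\tfrac12\|\mathbf W(Y)\|^2=(\mathrm D\mathbf W)^*(\mathrm Df)^*\Gamma=\Gamma.
$$
The same computation applies to the other solution, so $\Gamma=\widetilde\Gamma$.

For $\lambda>0$, consider $\mathcal J$ with the squared loss and the targets $Y':=Y+\lambda\Gamma(Y)$. Its gradient at $\mathbf W(Y)$ is
$$
\mathrm Df(\mathbf W)^*\big(f(\mathbf W)-Y'\big)+\lambda\mathbf W=0,
$$
and its value there is $\frac{\lambda^2}2\|\Gamma\|^2+\frac\lambda2\|\mathbf W\|^2$. Likewise, $\widetilde{\mathbf W}(Y)$ is a critical point with the same value.

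Fix $\lambda$ so small that $Y\mapsto Y+\lambda\Gamma(Y)$ has an invertible derivative at the centre of the ball. The image of this map contains an open set. For every $Y'$ in that set, $\mathcal J$ has two inequivalent critical points with the same value. This contradicts Theorem 1. ∎
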